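\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\f}{\mathbf{f}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\jac}{jac}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\eu}{eu}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{Critical Points Forced by a Chern Class:\\
Lower Bounds Independent of the Objective Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safey El Din and Spaenlehauer bounded the number of critical points of a polynomial on an affine variety with smooth projective closure in terms of polar degrees. A well-chosen polynomial may have far fewer critical points, and a holomorphic function need not have any. We give families of varieties, in every dimension, on which no polynomial of any degree improves on a generic linear form by more than a constant factor.

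Let $Z$ be an irreducible cone of codimension $c$ whose regular locus has a non-zero $d$-th Chern class in rational cohomology. Let $V\subset\C^n$, $n=c+d$, be its preimage under a very general polynomial map of large degree $k$. We prove that every polynomial has $\Omega(k^n)$ distinct critical points on the regular locus of $V$, with a constant depending only on $Z$ and $d$. If the singular locus of $Z$ has codimension greater than $d$ in $Z$, then the projective closure of $V$ is smooth, and this matches the polar bound up to a constant for all degrees at most $k$. The Chern class hypothesis holds for many determinantal cones and fails for complete intersections. For products of very general determinantal space curves, the constants are explicit.
\end{abstract}

\section{Introduction}

\textbf{Problem statement.}
Let $V\subset\C^n$ be a $d$-equidimensional algebraic set and let $g\in\C[X_1,\ldots,X_n]$. We write $W(g,V)$ for the Zariski closure of the set of critical points of $g$ on the regular locus of $V$. When $V$ is smooth and $a=(a_1,\ldots,a_i)\in\C^{i\times n}$, the \emph{modified polar variety} $W((g,a),V)$ is the critical locus of the map $(g,a_1\cdot X,\ldots,a_i\cdot X)$ on $V$. Its expected dimension is $i$, and it is $W(g,V)$ when $i=0$. Let $\delta_{j+1}(V)$ be the degree of the generic polar variety of dimension $j$, with $\delta_{d+1}(V)=\deg V$.

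Suppose that the projective closure of $V$ is smooth. Safey El Din and Spaenlehauer \cite[Thm.~1]{SS} proved that, for generic $(g,a)$ with $\deg g\le D$, the degree of $W((g,a),V)$ is at most
\[
\Delta_i(V,D)=\sum_{j=i}^{d}\delta_{j+1}(V)\,(D-1)^{j-i}\qquad(\text{with }0^0=1).
\]
For $D\ge2$, they also compute the critical points at a cost which is essentially quadratic in $\Delta_0(V,D)$.

Many algorithms are free to choose $g$, and a special choice can be much better than a generic one. For instance, embed $\C^d$ by all non-constant monomials of degree at most $k$. The projective closure is smooth and a generic linear form has $(k-1)^d$ critical points, but the coordinates of $\C^d$ have none. This raises the following question.
\begin{itemize}
\item Can the polar bound always be beaten by choosing $g$ well, if $g$ may depend on $V$ and have arbitrarily large degree?
\end{itemize}

\textbf{Motivations and prior works.}
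Critical points of generic objective functions are counted in \cite{NR,DHOST,KKS,MRWW}. The loss caused by one special choice, the standard Euclidean distance, is studied in \cite{MRW}. For polynomials which behave well at infinity the count is topological, but in general critical points can escape to infinity \cite{Bro}. Morse theory on the real locus gives lower bounds, but only for real $g$ and only when this locus has rich topology.

On curves, the Riemann--Hurwitz formula constrains all polynomials at once. No constraint comes from the complex manifold alone. Forstneri\v{c} \cite{For} proved that every Stein manifold carries a holomorphic function without critical points. By approximation, the critical points of a polynomial on a smooth $V$ can be pushed out of any compact set.

There is, however, an algebraic obstruction: the top Chern class of the cotangent bundle, in the Chow group of zero-cycles. Murthy \cite{Mur} showed that, on a smooth affine variety, it vanishes exactly when some algebraic $1$-form has no zero. Building on Mumford \cite{Mum} and Roitman \cite{Roi}, Bloch, Murthy and Szpiro \cite{BMS} constructed smooth affine varieties whose cotangent bundles have non-zero characteristic classes in this group. These are the closest results that we know. Non-vanishing of the top class forces one critical point. For irreducible varieties of dimension at least two, we know of no earlier lower bound which holds for all complex polynomials and grows with the polar degrees.

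\textbf{Main results.}
A property holds for \emph{very general} parameters if it holds outside a countable union of proper algebraic subsets of the parameter space.

\begin{theorem}\label{thm:main}
Let $Z\subset\C^N$ be an irreducible affine cone of codimension $c$, let $d\ge1$ and put $n=c+d$. Assume that
\begin{equation}\label{H}\tag{$\mathsf H$}
c_d(T\reg(Z))\ne0\quad\text{in }H^{2d}(\reg(Z),\Q).
\end{equation}
There exist an integer $k_0\ge1$ and $\varepsilon>0$, depending only on $Z$ and $d$, with the following property. Let $k\ge k_0$, let $m=\lfloor k/k_0\rfloor$, and let $\phi:\C^n\to\C^N$ be a very general polynomial map of degree $k$. Then $V=\phi^{-1}(Z)$ is $d$-equidimensional, and the following holds for every polynomial $g$, of any degree.
\begin{itemize}
\item[(a)] No non-zero polynomial of degree less than $m$ in each variable vanishes on $W(g,V)$. In particular, $g$ has at least $m^n$ distinct critical points on $\reg(V)$.
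\item[(b)] Assume also that $\dim\sing(Z)<\dim Z-d$. Then $V$ is irreducible, its projective closure is smooth, and
\[
\deg W((g,a),V)\ \ge\ \varepsilon\,\Delta_i(V,k)
\]
for all $0\le i\le d$ and all $a\in\C^{i\times n}$ such that $\dim W((g,a),V)\le i$.
\end{itemize}
For each fixed $D$, the same conclusions, with the same $k_0$ and $\varepsilon$, hold for all $g$ of degree at most $D$ when $\phi$ lies in a suitable non-empty Zariski open set.
\end{theorem}

The number $\Delta_i(V,D)$ is non-decreasing in $D$. Thus (b) reverses the inequality of \cite{SS}, up to a constant, for all $D\le k$ and without genericity assumptions on $g$. The last sentence of the theorem provides maps $\phi$ with rational coefficients for each fixed $D$.

\begin{example}\label{ex:det}
Let $Z$ be the cone of $p\times q$ matrices of rank at most $r$. Then \eqref{H} holds when $d\le r<p<q$ (Lemma~\ref{lem:det}), and (b) applies if moreover $d\le p+q-2r$. This covers the surface in $\C^4$ on which a very general $3\times4$ matrix of polynomials of degree $k$ drops rank. In dimension $d$, one can take a $(d+1)\times(2d+1)$ matrix on $\C^{2d+1}$. Both parts also apply, with $d=2$, to $3\times3$ matrices of rank at most one, the cone behind the example of \cite{SS}.
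\end{example}

We do not estimate $k_0$ in general. In the next family the constants are explicit, so the dimension can grow. These varieties are smooth, but we make no claim on their projective closures.

\begin{theorem}\label{thm:curves}
Let $k\ge2$ and $d\ge1$. Let $(A_1,\ldots,A_d)$ be a very general tuple of $2\times3$ matrices whose entries are polynomials of degree $k$ in three variables. Let $C_j\subset\C^3$ be the curve on which $A_j$ drops rank. Then every polynomial has at least $\lfloor k/2\rfloor^{3d}$ distinct critical points on $V=C_1\times\cdots\times C_d$, while $\delta_1(V)=(10k^3-6k^2)^d$.
\end{theorem}

For $k=4$, this is a smooth irreducible variety in $\C^n$, $n=3d$, defined by equations of degree $8$, on which every polynomial has at least $2^n$ critical points.

The proof has two steps. We first find one map $\phi_0$ for which the obstruction is non-zero, using Nori's connectivity theorem \cite{Nori}. We then degenerate $V$ so that a small copy of this example appears at each point of a grid. The critical locus has to approach every point of the grid. Detecting non-zero cycles by degeneration is the principle of the specialization method \cite{Voi15}, and degenerations into many pieces are used for other lower bounds in \cite{CCZ}. Raising the coordinates to a power is B.~Segre's classical device for multiplying singular points.

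\textbf{Organization of the paper.}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, assuming the existence of $\phi_0$, which is established in Section~\ref{sec:seed}. Section~\ref{sec:curves} proves Theorem~\ref{thm:curves}. Section~\ref{sec:algo} gives consequences for algorithms and describes what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

Varieties are quasi-projective. The degree of an algebraic set is the sum of the degrees of its irreducible components. \emph{Generic} means in a non-empty Zariski open set. We write $\cM_k$ for the space of polynomial maps $\C^n\to\C^N$ of degree at most $k$. We write $\cP_m\subset\C[X_1,\ldots,X_n]$ for the space of polynomials of degree less than $m$ in each variable. It has dimension $m^n$.

Fix an irreducible cone $Z\subset\C^N$ of codimension $c$, an integer $d\ge1$, and $n=c+d$. Let $\f$ be a sequence of generators of the ideal of $Z$, of degree at most $\nu$. For a polynomial map $\phi$, put
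\[
V_\phi=\phi^{-1}(Z),\qquad
V_\phi^\circ=\{x\in V_\phi\mid \jac(\f\circ\phi)\text{ has rank }c\text{ at }x\}.
\]
Equivalently, $x\in V_\phi^\circ$ when $\phi(x)\in\reg(Z)$ and $\phi$ is transverse to $Z$ at $x$. The set $V_\phi^\circ$ is open in $V_\phi$, and it is empty or smooth of pure dimension $d$.

\begin{lemma}\label{lem:generic}
Let $\cL\subset\cM_k$, $k\ge1$, be a linear subspace containing the constant maps, and let $\phi\in\cL$ be generic.
\begin{itemize}
\item[(i)] $V_\phi$ is empty or $d$-equidimensional.
\item[(ii)] If $\dim\sing(Z)<\dim Z-d$, then $V_\phi=V_\phi^\circ$.
\item[(iii)] If in addition $\cL=\cM_k$ and $Z$ is not linear, then $V_\phi$ is irreducible, its projective closure is smooth and transverse to the hyperplane at infinity, and
$\Delta_i(V_\phi,k)\le(d+1)(n\nu k)^{n-i}$ for $0\le i\le d$.
\end{itemize}
\end{lemma}

\begin{proof}
The evaluation map $\C^n\times\cL\to\C^N$ is a trivial fibration whose fiber is an affine space. So the preimage of $Z$ is irreducible of dimension $\dim\cL+d$, and the preimage of $\reg(Z)$ is smooth. In case (ii), the preimage of $\sing(Z)$ has dimension less than $\dim\cL$. Projecting to $\cL$, we get (i) and (ii) from the theorem on the dimension of fibers and generic smoothness.

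For (iii), let $\Phi$ be the homogenization of $\phi$ and let $\overline V=\{x\in\P^n\mid\Phi(x)\in Z\}$. Apply the same argument in each standard chart of $\P^n$ and of the hyperplane at infinity. It shows that $\overline V$ is smooth and transverse to this hyperplane, so it is the closure of $V_\phi$. It also shows that $\Phi$ avoids $\sing(Z)$, which contains $0$. Thus $\Phi$ defines a finite morphism $\P^n\to\P^{N-1}$. Since $n+\dim\P(Z)=N-1+d>N-1$, the set $\overline V$ is non-empty, and it is connected by the Fulton--Hansen theorem \cite{FH}. Hence it is irreducible.

The generic polar variety of dimension $j$ is empty or equidimensional. It is defined in $\C^n$ by $\f\circ\phi$ and by minors of degree at most $n\nu k$. B\'ezout's inequality, applied to $n-j$ generic linear combinations of these equations, gives $\delta_{j+1}(V_\phi)\le(n\nu k)^{n-j}$. Summing over $j$ gives the last assertion.
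\end{proof}

\subsection{Chow groups and the Euler class}

We write $\CH(S)$ for the Chow group of $S$ with rational coefficients, and refer to \cite{Ful}. Projective bundles parametrize lines. If $S$ is smooth of pure dimension $d$ over a field, we put
\[
\eu(S)=c_d(\Omega_S)\cap[S]\in\CH_0(S).
\]
This class is compatible with restriction to open subsets. It is zero if $S$ carries a $1$-form without zeros. We use three standard facts.
\begin{itemize}
\item[$\mathsf C_1$] Restriction to an open subset is surjective, and its kernel consists of the classes supported on the complement. Pull-back to a vector bundle is bijective. Push-forward by a proper surjective map is surjective. See \cite[Sec.~1.4, Prop.~1.8, Thm.~3.3]{Ful}.
\item[$\mathsf C_2$] \emph{Specialization.} Let $\mathcal V$ be smooth, of finite type and of relative dimension $d$ over $\C[[s]]$. If $\eu$ vanishes on the generic fiber, then it vanishes on the special fiber. Indeed, $c_d$ of the relative cotangent bundle is then supported on the special fiber, and the Gysin map to this principal divisor kills such classes \cite[Sec.~20.3]{Ful}. Properness is not needed.
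\item[$\mathsf C_3$] \emph{Spreading out.} Let $\mathcal U$ be an open subset of a smooth projective family over a smooth irreducible complex variety $B$. If a class in $\CH(\mathcal U)$ vanishes on every fiber of $\mathcal U\to B$, then it vanishes over some non-empty Zariski open subset of $B$. See \cite{BS} and \cite[Thm.~10.19]{Voi}.
\end{itemize}

\subsection{Determinantal cones}

\begin{lemma}\label{lem:det}
The cone of $p\times q$ matrices of rank at most $r$ satisfies \eqref{H} if $d\le r<p<q$, and also if $(p,q,r,d)=(3,3,1,2)$.
\end{lemma}

\begin{proof}
It suffices to find a continuous map $\P^d\to\reg(Z)$ along which $c_d$ pulls back to a non-zero class. Let $\pi_\ell$ be the orthogonal projector onto a line $\ell\subset\C^{d+1}$, and let $h$ be the hyperplane class of $\P^d$.

In the first case, view matrices as maps $\C^p\to\C^q$ and send $\ell$ to the block matrix $\operatorname{diag}(1-\pi_\ell,I_{r-d},0)$. The normal space to $Z$ at this point is
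\[
\Hom(\ker,\operatorname{coker})=\Hom(\ell\oplus\C^{p-r-1},\ \ell\oplus\C^{q-r-1}).
\]
The total Chern class of the tangent bundle therefore pulls back to
$(1+h)^{-(q-p)}(1-h^2)^{-(p-r-1)}$. The coefficient of $h^d$ is $(-1)^d$ times a positive integer.

In the second case, $\reg(Z)$ is a principal $\C^*$-bundle over $\P^2\times\P^2$, and $\ell\mapsto\pi_\ell$ lifts $\ell\mapsto(\ell,\bar\ell)$. The total Chern class pulls back to $(1+h)^3(1-h)^3=1-3h^2$.
\end{proof}

The singular locus of this cone is the set of matrices of rank less than $r$. It has codimension $p+q-2r+1$ in $Z$, which gives the remaining assertions of Example~\ref{ex:det}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We rely on the following statement, whose proof occupies Section~\ref{sec:seed}.

\begin{proposition}\label{prop:seed}
If $Z$ satisfies \eqref{H}, then there is a polynomial map $\phi_0:\C^n\to\C^N$ such that $\eu(V^\circ_{\phi_0})\ne0$.
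\end{proposition}

The next lemma turns one unavoidable critical point into many.

\begin{lemma}\label{lem:grid}
Assume that $\eu(V^\circ_{\phi_0})\ne0$ and let $m\ge1$. Let $\cL$ be a finite-dimensional vector space of polynomial maps which contains
\[
\chi_t=\phi_0\Big(\frac{X_1^m-1}{t},\ldots,\frac{X_n^m-1}{t}\Big)
\]
for all $t\in\C^*$. Fix $D$. For generic $\phi\in\cL$ and every $g$ of degree at most $D$, no non-zero $F\in\cP_m$ vanishes at all the critical points of $g$ on $V_\phi^\circ$.
\end{lemma}

\begin{proof}
Call $\phi$ \emph{bad} if such a pair $(g,F)$ exists. This is a first-order condition, so the bad maps form a constructible subset of $\cL$. Suppose that the lemma fails. Then this subset is dense, so there is a non-zero polynomial $\Theta$ on $\cL$ such that every $\phi$ with $\Theta(\phi)\ne0$ is bad. This last assertion is again first-order. It therefore remains true over the algebraically closed field of Puiseux series in $t$.

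Choose $\eta\in\cL$ with $\Theta(\chi_1+\eta)\ne0$, and put
\[
\phi_t=\chi_t+t\eta\in\cL\otimes\C[t,t^{-1}].
\]
Then $\Theta(\phi_t)$ is a non-zero Laurent polynomial, so $\phi_t$ is bad. We obtain $g$ and $F\ne0$ with coefficients in $K=\C((s))$, where $t$ is a power of $s$, such that $dg$ has no zero on the $K$-variety $V^\circ_{\phi_t}\cap\{F\ne0\}$. The class $\eu$ of this variety is therefore zero.

Let $R=\C[[s]]$. After multiplying $F$ by a power of $s$, we may assume that it has coefficients in $R$ and that its reduction $\overline F\in\cP_m$ is non-zero. A non-zero element of $\cP_m$ cannot vanish on a product of $n$ sets of size $m$. So there are $m$-th roots of unity $\zeta_1,\ldots,\zeta_n$ with $\overline F(\zeta)\ne0$. Make the substitution
\[
X_j=\zeta_j\,(1+tY_j/m),\qquad 1\le j\le n,
\]
which is invertible over $K$. Then $(X_j^m-1)/t$ lies in $R[Y]$ and reduces to $Y_j$. Hence $\phi_t$ becomes a map $\widetilde\phi\in R[Y]^N$ with reduction $\phi_0$. Likewise, $F$ becomes a polynomial $\widetilde F\in R[Y]$ whose reduction is the non-zero constant $\overline F(\zeta)$.

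Let $\mathcal V$ be the open subscheme of $\operatorname{Spec}R[Y]/\langle\f\circ\widetilde\phi\rangle$ on which $\widetilde F\ne0$ and $\jac_Y(\f\circ\widetilde\phi)$ has rank $c$. Near a regular point, $Z$ is defined by any $c$ elements of $\f$ with independent differentials. By the Jacobian criterion, $\mathcal V$ is thus smooth over $R$ of relative dimension $d$. Its generic fiber is isomorphic to $V^\circ_{\phi_t}\cap\{F\ne0\}$, and its special fiber is all of $V^\circ_{\phi_0}$. By $\mathsf C_2$, we get $\eu(V^\circ_{\phi_0})=0$, a contradiction.
\end{proof}

The polynomial $g$ is never reduced modulo $s$ in this argument. This is why its degree and its behavior at infinity play no role.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\phi_0$ from Proposition~\ref{prop:seed} and an integer $k_0\ge\max(1,\deg\phi_0)$. The maps $\chi_t$ have degree at most $k_0m\le k$, so Lemma~\ref{lem:grid} applies to $\cL=\cM_k$. Note that $Z$ is not linear, by \eqref{H}. For each $D$, let $\mathcal G_D\subset\cM_k$ be a non-empty Zariski open set on which Lemmas~\ref{lem:generic} and~\ref{lem:grid} hold. It suffices to prove the conclusions for $\phi\in\mathcal G_D$ and $\deg g\le D$, because a very general $\phi$ lies in every $\mathcal G_D$.

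Lemma~\ref{lem:grid} with $F=1$ shows that $V$ is non-empty. Hence it is $d$-equidimensional and $V^\circ_\phi\subset\reg(V)$. The same lemma now gives the first assertion of (a). The second follows, since fewer than $m^n$ points always lie in the zero set of a non-zero element of $\cP_m$.

The geometric assertions of (b) are in Lemma~\ref{lem:generic}. Let $W=W((g,a),V)$ have dimension at most $i$. It contains $W(g,V)$, so the restriction of $\cP_m$ to $W$ is injective. On an irreducible variety of dimension $j$ and degree $\delta$, the polynomials of degree at most $u$ span a space of dimension at most $\delta\binom{u+j}{j}\le\delta(u+1)^j$, by \cite{Cha}. Take $u=n(m-1)$ and sum over the components of $W$. This gives
\[
m^n\le(nm)^i\deg W.
\]
Since $m\ge k/(2k_0)$, Lemma~\ref{lem:generic}(iii) yields
\[
\deg W\ \ge\ \frac{k^{n-i}}{n^i(2k_0)^{n-i}}\ \ge\ \frac{\Delta_i(V,k)}{(d+1)(2n\nu k_0)^n}.
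\]
This proves (b) with $\varepsilon^{-1}=(d+1)(2n\nu k_0)^n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:seed}}\label{sec:seed}

Put $Q=\reg(Z)$ and let $N_Q$ be its normal bundle in $\C^N$. By \eqref{H}, we have $c\ge1$. We first construct a $d$-dimensional variety $S$ which maps to $Q$ and has $\eu(S)\ne0$. We then identify an open subset of $S$ with an open subset of some $V^\circ_{\phi_0}$. Removing a closed subset can kill a zero-cycle, so we must check that $\eu(S)$ survives each removal.

\subsection{A variety with non-zero Euler class}

We use the following case of Nori's connectivity theorem (\cite[Thm.~4]{Nori}, \cite[Thm.~8.1]{Voi}).

\begin{theorem}[Nori]\label{thm:nori}
Let $Y$ be a smooth projective variety of dimension $d+r$, $r\ge1$, and let $L$ be a very ample line bundle on $Y$. Let $B\subset H^0(Y,L^l)^r$ be the open set of tuples which define smooth complete intersections, and let $\mathcal X\subset Y\times B$ be the universal family. If $l$ is large enough, then for every non-empty Zariski open set $T\subset B$ the map
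$H^{2d}(Y\times T,\Q)\to H^{2d}(\mathcal X_T,\Q)$ is injective.
\end{theorem}

\begin{lemma}\label{lem:S}
There exist a smooth affine variety $S$ of dimension $d$ with $\eu(S)\ne0$, and a morphism $\psi:S\to Q$, such that $E=\psi^*N_Q$ satisfies $c(TS)\,c(E)=1$ and $c_c(E)=0$ in $\CH(S)$.
\end{lemma}

\begin{proof}
We first make $Q$ affine by Jouanolou's device \cite{Jou}. Let $s_1,\ldots,s_e$ define $\sing(Z)$ in $Z$, and put
\[
U=\Big\{(z,w)\in Z\times\C^e\ \Big|\ \sum_jw_js_j(z)=1\Big\}.
\]
This variety is smooth, irreducible and affine. The projection $\pi:U\to Q$ is a bundle of affine spaces, hence a homotopy equivalence. As $U$ is a hypersurface with trivial normal bundle in $Q\times\C^e$, we have $c(TU)=\pi^*c(TQ)$. So $\alpha=c_d(\Omega_U)$ has a non-zero cohomology class. Since $U$ is affine, this forces $\dim U\ge2d$. Put $r=\dim U-d\ge1$.

Resolve the singularities of a projective closure of $U$ by blow-ups with centers outside $U$. We get a smooth projective variety $Y\supset U$ and a very ample line bundle $L$ which is trivial on $U$. Extend $\alpha$ to a class $\overline\alpha$ on $Y$. Take $\mathcal X\to B$ as in Theorem~\ref{thm:nori}, and let $\mathrm{pr}:\mathcal X\to Y$ be the projection.

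Suppose that $\alpha$ vanishes on $\mathcal X_b\cap U$ for all $b\in B$. By $\mathsf C_3$ and $\mathsf C_1$, there is a non-empty open set $T\subset B$ such that the class $\mathrm{pr}^*\overline\alpha$ on $\mathcal X_T$ is supported on $\mathcal X_T\cap\mathrm{pr}^{-1}(Y\setminus U)$. This set is open in a vector bundle over $Y\setminus U$, because $L^l$ is globally generated. By $\mathsf C_1$, there is a class $\beta$ of codimension $d$ on $Y$, supported on $Y\setminus U$, with $\mathrm{pr}^*(\overline\alpha-\beta)=0$ on $\mathcal X_T$. By Theorem~\ref{thm:nori}, the cohomology class of $\overline\alpha-\beta$ is zero. Restricting to $U$, we find that the cohomology class of $\alpha$ is zero, a contradiction.

Hence $\alpha$ is non-zero on some $S=\mathcal X_b\cap U$. Let $\psi=\pi|_S$. The normal bundle of $S$ in $U$ is trivial, so $\eu(S)=\alpha|_S\ne0$ and $c(TS)=\psi^*c(TQ)=c(E)^{-1}$. Finally, $c_c(N_Q)$ is the self-intersection of $Q$ in $\C^N\setminus\sing(Z)$. It vanishes, because an open subset of $\C^N$ has no non-zero classes of positive codimension.
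\end{proof}

\subsection{Removing generic degeneracy loci}

\begin{lemma}\label{lem:remove}
Let $\rho:\Sigma\to S$ be a morphism of smooth varieties. Let $G$ be a vector bundle on $\Sigma$ and let $H$ be a finite-dimensional vector space with a surjection $H\otimes\cO_\Sigma\to G$. Write $\Sigma_b$ for the zero scheme of $b\in H$. Let $B\subset H$ be a non-empty open set, and assume that
\begin{itemize}
\item $\mathcal Z=\{(\sigma,b)\in\Sigma\times B\mid\sigma\in\Sigma_b\}$ is proper over $S\times B$;
\item for generic $b$, we have $\rho_*(\beta|_{\Sigma_b})=0$ for all $\beta\in\CH(\Sigma)$.
\end{itemize}
Then each non-zero $\alpha\in\CH(S)$ remains non-zero on $S\setminus\rho(\Sigma_b)$ for some $b\in B$.
\end{lemma}

\begin{proof}
The variety $\mathcal Z$ is open in a vector bundle over $\Sigma$. After shrinking $B$, we may assume that $\mathcal Z\to B$ is smooth and that the second assumption holds for all $b\in B$. Suppose that the conclusion fails. By $\mathsf C_3$, after shrinking $B$ again, the pull-back of $\alpha$ to $S\times B$ is supported on the image of $\mathcal Z$. By $\mathsf C_1$, it is the push-forward of a class on $\mathcal Z$, and this class is the pull-back of some $\beta\in\CH(\Sigma)$. Restricting to the fiber over a point $b$ gives $\alpha=\rho_*(\beta|_{\Sigma_b})=0$, a contradiction.
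\end{proof}

\begin{lemma}\label{lem:iso}
Let $E_1,E_2$ be vector bundles with the same rank and the same Chern classes on a smooth variety $S$. Let $H$ be a finite-dimensional space of homomorphisms $E_1\to E_2$ which generates the bundle $E_1^\vee\otimes E_2$. For each non-zero $\alpha\in\CH(S)$, there is $\theta\in H$ such that $\alpha$ is non-zero on the open set where $\theta$ is an isomorphism.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:remove} to $\Sigma=\P(E_1)$, $G=\rho^*E_2\otimes\cO(1)$ and $B=H$. The map $\rho$ is proper. For generic $\theta$, the class of $\Sigma_\theta$ in $\Sigma$ is the top Chern class of $G$. It equals the top Chern class of $\rho^*E_1\otimes\cO(1)$, which is zero because the tautological section vanishes nowhere.
\end{proof}

\begin{lemma}\label{lem:double}
Let $S$ be as in Lemma~\ref{lem:S}. There is a finite morphism $b:S\to\C^n$ such that $\eu(S\setminus\Lambda)\ne0$. Here $\Lambda$ is the closed set of points $x$ at which $b$ is ramified or for which $b(x)=b(y)$ with $y\ne x$.
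\end{lemma}

\begin{proof}
Embed $S$ as a closed subset of some $\C^M$, and let $H=\Hom(\C^M,\C^n)$. Let $B\subset H$ be the non-empty open set of maps whose kernel contains no direction at infinity of $S$. Then the map $S\times B\to\C^n\times B$, $(x,b)\mapsto(b(x),b)$, is finite.

Let $\Sigma$ be the blow-up of $S\times S$ along the diagonal, with exceptional divisor $\Xi=\P(TS)$. Let $\rho:\Sigma\to S$ be the first projection. For $b\in H$, the vector $b(x)-b(y)$ vanishes on $\Xi$, so it defines a section of $G=\cO(-\Xi)^n$. These sections generate $G$, because the differences of coordinates generate the ideal of the diagonal. We have $\rho(\Sigma_b)=\Lambda$. The set $\{(x,y,b)\mid b(x)=b(y)\}$ is finite over $S\times B$, so the properness assumption of Lemma~\ref{lem:remove} holds. It remains to check the second assumption.

Let $\xi=c_1(\cO(1))$ on $\Xi$, and recall that $\cO(-\Xi)|_\Xi=\cO(1)$. The bundle $(TS/\cO(-1))\oplus E$ on $\Xi$ has rank $n-1$ and total Chern class $(1-\xi)^{-1}$. Its top Chern class is a multiple of $c_c(E)=0$. Therefore
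\begin{equation}\label{eq:xi}
\xi^{n-1}=0\quad\text{in }\CH(\Xi).
\end{equation}
The group $\CH(\Sigma)$ is spanned by push-forwards from $\Xi$ and pull-backs from $S\times S$. Let $b$ be generic. If $\beta$ is the push-forward of $\gamma\in\CH(\Xi)$, then $\rho_*(\beta|_{\Sigma_b})=(\rho|_\Xi)_*(\gamma\,\xi^n)$, which is zero by \eqref{eq:xi}.

Now let $\beta$ be the pull-back of $\gamma\in\CH(S\times S)$. We follow the proof of the double point formula \cite[Sec.~9.3]{Ful}. As a section of the trivial bundle $\cO_\Sigma^n$, the vector $b(x)-b(y)$ has zero locus $\Xi\cup\Sigma_b$. By the residual intersection formula \cite[Thm.~9.2, Ex.~14.1.4]{Ful}, its localized top Chern class in $\CH(\Xi\cup\Sigma_b)$ is
\[
[\Sigma_b]+\xi^{n-1}\cap[\Xi]=[\Sigma_b].
\]
Let $\kappa:S\times S\to S\times\C^n$ be the finite map $(x,y)\mapsto(x,b(y))$, and let $\iota:S\to S\times\C^n$ be the graph of $b$. Refined Gysin maps commute with proper push-forward \cite[Thm.~6.2]{Ful}, so
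\[
\rho_*(\beta|_{\Sigma_b})=\iota^*\kappa_*\gamma.
\]
By $\mathsf C_1$, all sections of $S\times\C^n\to S$ induce the same pull-back. Since $n>d$, we may replace $\iota$ by a constant section whose value is not in $b(S)$. This section does not meet the image of $\kappa$, so $\iota^*\kappa_*\gamma=0$.
\end{proof}

\subsection{Construction of the map}

Take $S$, $\psi$ and $E$ from Lemma~\ref{lem:S}, and $b$ and $\Lambda$ from Lemma~\ref{lem:double}. The set $b(\Lambda)$ is closed, and its preimage in $S$ is $\Lambda$. So the generators of the ideal of $b(\Lambda)$, composed with $b$, have no common zero on $S\setminus\Lambda$. Apply Lemma~\ref{lem:iso} to their span, with $E_1=E_2=\cO$. We get a polynomial $h$, vanishing on $b(\Lambda)$, such that $S'=\{x\in S\mid h(b(x))\ne0\}$ satisfies $\eu(S')\ne0$.

The map $b$ from $S'$ to the affine variety $A=\{h\ne0\}\subset\C^n$ is finite, injective and unramified. It is therefore a closed embedding, and we identify $S'$ with its image. Let $I$ be its ideal and let $N'$ be its normal bundle. The bundles $N'$ and $E|_{S'}$ both have rank $c$ and total Chern class $c(TS')^{-1}$. By Lemma~\ref{lem:iso}, there is a homomorphism $\theta:N'\to E|_{S'}$ which is an isomorphism on an open set $S''\subset S'$ with $\eu(S'')\ne0$.

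Extend $\psi|_{S'}$ to a regular map $\phi_1:A\to\C^N$. Its differential induces a homomorphism $\theta_1:N'\to E|_{S'}$. Since $S'$ is affine, $\theta-\theta_1$ lifts through the surjection $\cO^N\to E|_{S'}$ to an element of $\Hom(N',\cO^N)=(I/I^2)^N$. Represent this element by $\phi_2\in I^N$. Then $\phi_1+\phi_2$ agrees with $\psi$ on $S'$ and induces $\theta$. So it is transverse to $Q$ along $S''$.

For $l$ large, $\phi_0=h^l(\phi_1+\phi_2)$ is a polynomial map. Because $Z$ is a cone, multiplication by a non-vanishing function preserves both membership in $Q$ and transversality. Hence $S''\subset V^\circ_{\phi_0}$. As $S''$ is locally closed of pure dimension $d$, it is open in the smooth $d$-dimensional variety $V^\circ_{\phi_0}$. The class $\eu(V^\circ_{\phi_0})$ restricts to $\eu(S'')\ne0$, which proves Proposition~\ref{prop:seed}. \qed

\section{Products of curves}\label{sec:curves}

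Let $Z_1$ be the cone of $2\times3$ matrices of rank at most one, and let $Z=Z_1^d$, so that $n=3d$. For this cone we can construct $\phi_0$ without Nori's theorem. The use of a product of elliptic curves follows \cite{BMS}.

\begin{lemma}\label{lem:genus2}
There are smooth projective curves $\Gamma_1,\ldots,\Gamma_d$ of genus two and non-Weierstrass points $P_j\in\Gamma_j$ such that $\eu\big(\prod_j(\Gamma_j\setminus\{P_j\})\big)\ne0$.
\end{lemma}

\begin{proof}
Let $J$ be an elliptic curve with origin $o$, and let $J'=J\setminus\{o\}$. The variety $J^d$ has a non-zero holomorphic $d$-form. By the Mumford--Roitman theorem \cite[Thm.~10.17]{Voi}, the group $\CH_0(J^d)$ is not supported on a proper closed subset. So some point $(e_1,\ldots,e_d)$ has a non-zero class in $\CH_0(J'^d)$.

Write $e_j=u_j+v_j$ in the group $J$, with $u_j,v_j,o$ distinct. Let $\Gamma_j\to J$ be a double cover branched at $u_j$ and $v_j$. It has genus two, and its ramification divisor $K_j$ is a canonical divisor. The push-forward of $K_j$ is $[u_j]+[v_j]$, which equals $[e_j]$ in $\CH_0(J')$. Let $\Gamma_j'$ be the preimage of $J'$. The finite map $\prod_j\Gamma_j'\to J'^d$ sends $\eu(\prod_j\Gamma'_j)=K_1\times\cdots\times K_d$ to the class of $(e_1,\ldots,e_d)$. Hence $\eu(\prod_j\Gamma'_j)\ne0$.

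Choose $P_j$ above $o$. Then $\prod_j\Gamma'_j$ is open in $\prod_j(\Gamma_j\setminus\{P_j\})$, so the latter also has $\eu\ne0$. If some $P_j$ were a Weierstrass point, then $K_j\sim2P_j$ and this class would vanish.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $P$ be a non-Weierstrass point of a smooth projective curve $\Gamma$ of genus two. There is a $2\times3$ matrix $A$, with entries of degree at most two in three variables, such that $V_A^\circ\simeq\Gamma\setminus\{P\}$ for the cone $Z_1$.
\end{lemma}

\begin{proof}
Write $\Gamma$ as $v^2=f(u)$, where $f$ is a monic square-free sextic without $u^5$ term, in such a way that $u$ has a pole at $P$ and $v/u^3$ takes the value $-1$ there. Let $P'$ be the other pole of $u$. Write $f=h^2-4w$ with $h=u^3+h_1u+h_0$ and $w=w_2u^2+w_1u+w_0$. Since $f$ is not a square, $w\ne0$. With $x=(v-h)/2$, the curve $\Gamma\setminus\{P,P'\}$ is the smooth plane curve $x^2+h(u)x+w(u)=0$. Put
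\[
A=\begin{bmatrix}x&y+w_2&z+w_1\\ y&z&-x^2-h_0x-h_1y-w_0\end{bmatrix}.
\]
Where the first row is non-zero, the rank condition says that the second row is $u$ times the first. Eliminating $y=ux$ and $z=u(y+w_2)$ leaves the equation of the plane curve.

The first row vanishes at a single point, and the second row is non-zero there because $w\ne0$. Near this point, the condition says that the first row is $u'$ times the second. The entries of the first row are coordinates, so this defines a smooth curve with local parameter $u'=1/u$. The added point is $P'$, since $x$ has a pole at $P$. Thus $A$ vanishes nowhere, and the scheme $A^{-1}(Z_1)$ is the smooth curve $\Gamma\setminus\{P\}$. In particular, $A$ is transverse to $Z_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
Lemmas~\ref{lem:genus2} and~\ref{lem:matrix} give a map $\phi_0$ of degree two with $\eu(V^\circ_{\phi_0})\ne0$. It consists of $d$ matrices in disjoint triples of variables. Let $\cL$ be the space of all such tuples of degree at most $k$, and let $m=\lfloor k/2\rfloor$. Then $\cL$ contains the maps $\chi_t$. Applying Lemma~\ref{lem:grid} for every $D$ gives the lower bound $m^{3d}$.

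By Lemma~\ref{lem:generic}, the closure of $C_j$ is smooth, irreducible and transverse to the plane at infinity. It is isomorphic to a complete intersection of three divisors of bidegree $(k,1)$ in $\P^3\times\P^1$. So its degree is $3k^2$, and by adjunction its canonical class has degree $3k^2(3k-4)+k^3$. The differential of a generic linear form has $3k^2$ double poles, hence $10k^3-6k^2$ zeros, and these are simple. The critical locus of a linear form on $V$ is the product of the critical loci on the factors. This gives the value of $\delta_1(V)$.
\end{proof}

\section{Algorithms}\label{sec:algo}

\textbf{Size of the output.}
The algorithm of \cite{SS} returns a rational parametrization of a finite critical locus, whose degree is the number of distinct critical points. In the setting of Theorem~\ref{thm:main}(b), this degree is at least $\varepsilon\Delta_0(V,2)$ for every objective function with a finite critical locus. So an algorithm which selects its own objective function and returns such a parametrization in dense form still writes $\Omega(\Delta_0(V,2))$ coefficients. With a generic quadratic function, the cost in \cite{SS} is essentially quadratic in the same quantity.

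A generic map of degree $k$ itself has about $k^n$ coefficients. The lower bound does not depend on the input being this large.

\begin{proposition}
Assume \eqref{H}, let $k_0$ be as in the proof of Theorem~\ref{thm:main}, and let $\chi\in\cM_{k_0}$ be very general. For every $m\ge1$, the set
\[
V_m=\{x\in\C^n\mid\chi(x_1^m,\ldots,x_n^m)\in Z\}
\]
is $d$-equidimensional, and every polynomial has at least $m^n$ distinct critical points on $\reg(V_m)$. For fixed $Z$ and $d$, the degree of $V_m$ is $O(m^c)$, and its equations can be evaluated with $O(1+\log m)$ operations in $\C$.
\end{proposition}

\begin{proof}
For each $m$, the maps $\chi(X_1^m,\ldots,X_n^m)$ with $\chi\in\cM_{k_0}$ form a vector space. It contains the constant maps and the maps $\chi_t$ of Lemma~\ref{lem:grid}. Apply that lemma and Lemma~\ref{lem:generic}(i) to each of the countably many pairs $(m,D)$. The last sentence follows from B\'ezout's inequality and repeated squaring.
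\end{proof}

\textbf{Limits of the method.}
The proof of Lemma~\ref{lem:grid} only uses that $dg$ is a polynomial $1$-form. Hence Theorem~\ref{thm:main}(a) holds for the zeros of all such forms. For this stronger statement, a hypothesis like \eqref{H} is needed. Suppose that $c_d(T\reg(Z))$ vanishes in the integral Chow group and that $V=V_\phi^\circ$. Then $c_d(\Omega_V)=0$, and $V$ carries an algebraic $1$-form without zeros by Murthy's theorem \cite{Mur}. This applies to all smooth complete intersections in $\C^n$.

Two questions therefore remain open for $d\ge2$. We do not know whether every polynomial has a critical point on a very general hypersurface of large degree. Nor do we know whether, in Theorem~\ref{thm:main}, a single map $\phi$ with rational coefficients can serve for all degrees of $g$ at once.

\end{document}
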